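\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\NN{\mathbb N}
\def\RR{\mathbb R}
\def\HH{\mathcal H}
\def\PP{\mathcal P}
\def\DD{\mathcal D}
\def\MM{\mathcal M}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks
\begin{document}
\title{Optimal learning rates under general source condition for arbitrary eigenvalues and unknown marginal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rates of kernel learning under general source condition with no assumption on the decay of the eigenvalues $t_j$ of the integral operator. The rates are governed neither by the effective dimension nor by the number of large eigenvalues, but by $\sum_j\min\{1,t_j/\la\}^{n\la}$, where $n$ is the number of observed inputs. The upper and lower bounds match, in $L^2$-norm and RKHS-norm, for every index function covered by a finite qualification. We then characterize, among all index functions, those for which one algorithm learns as fast as if it knew the marginal distribution, whatever that distribution is. Operator monotonicity is neither necessary nor sufficient. For the logarithmic source condition $\log^{-q}(e/t)$ the threshold is $q=1/2$, and below it we find the exact order of the loss.
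\end{abstract}

\section{Introduction}
In learning from examples, a function has to be recovered from $m$ noisy values at inputs drawn from an unknown marginal distribution $\nu$. When the hypothesis space is a reproducing kernel Hilbert space (RKHS), the problem is described through the integral operator $L_K$ of $\nu$. Its eigenvalues $t_1\geq t_2\geq\cdots$ measure capacity, and a general source condition $f=\phi(L_K)g$ \cite{Mathe} measures smoothness.

Caponnetto and De Vito \cite{Caponnetto} found the optimal rates for $\phi(t)=t^r$ and $t_j\asymp j^{-b}$. To pass from $L_K$ to its empirical version, Bauer et al.\ \cite{Bauer} took $\phi$ to be the product of an operator monotone function and a Lipschitz function. For such $\phi$, Rastogi and Sampath \cite{Rastogi} proved matching upper and lower rates under polynomial decay. Lin et al.\ \cite{Lin} treated targets outside the hypothesis space. Gupta and Sivananthan \cite{Gupta} removed the product assumption for $\phi$ covered by a finite qualification. Blanchard and M\"ucke \cite{Blanchard} replaced polynomial decay, for $\phi(t)=t^r$, by a weaker two-sided regularity condition. These works express their upper bounds through the effective dimension $\mathcal N(\la)=\sum_jt_j/(t_j+\la)$, and optimality is established for regularly decaying eigenvalues. If $\nu$ is known, the minimax risk is understood for every spectrum (see Pathak et al.\ \cite{Pathak}). As in the Gaussian sequence model \cite{Donoho}, it is then governed by the number of eigenvalues above $\la$.

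We answer two questions which this theory leaves open. The first is to find the optimal rate when $\nu$ is unknown and the bound on the eigenvalues is arbitrary. Suppose that $n\geq m$ inputs are observed, of which $m$ are labeled, and let $\la$ solve
$$m\la\phi(\la)^2=1+\sum_j\min\{1,t_j/\la\}^{n\la}.$$
We show that, in the worst case over kernels, the optimal squared errors are $\la\phi(\la)^2$ in $L^2$-norm and $\phi(\la)^2$ in RKHS-norm, unless the zero estimator does better (Corollary \ref{cor.main}). Here $\phi$ is any index function covered by a finite qualification. For all other $\phi$ the same holds up to numerical factors in the argument of $\phi$. The sum has a simple meaning: an eigenvalue $t_j<\la$ produces an empirical eigenvalue of order $\la$ with a Poisson probability, roughly $(t_j/\la)^{n\la}$. The upper rates rest on a dimension-free inequality showing that no kernel produces more such eigenvalues (Proposition \ref{prop.count}). The lower rates show that no algorithm can tell them from genuine ones.

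The second question is which index functions allow one algorithm to attain, for every $\nu$, the $L^2$-rate that is optimal when $\nu$ is known. We prove that this is possible if and only if, for some $a\geq1$,
\begin{equation}\label{star}
\phi(t)\leq a\left(\phi(s)+\frac{t-s}{t\sqrt{\log(e/t)}}\right)\qquad\text{for all }0\leq s<t\leq1
\end{equation}
(Theorem \ref{thm.char}). A single data-driven algorithm works for all such $\phi$. If (\ref{star}) fails, then for a suitable kernel every algorithm has a suboptimal rate at some fixed marginal. This happens for the operator monotone functions $\log^{-q}(e/t)$ with $q<1/2$, where the worst-case loss is of exact order $(\log m)^{1-2q}/\log\log m$ (Theorem \ref{thm.price}).

Section 2 fixes the setting. Section 3 gives, in this order, the upper rates, the lower rates and the results for individual marginals.

\section{Learning from examples: Setting and assumptions}
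Let $X$ be the input space and $Y$ a real separable Hilbert space. We observe i.i.d.\ examples $(x_i,y_i)_{i=1}^m$ from a probability measure $\rho$ on $X\times Y$ with marginal $\nu$, and $n-m\geq0$ further independent inputs from $\nu$. Supervised learning is the case $n=m$. We assume $m\geq3$, write $\zz$ for the data, and write $\|\cdot\|_\rho$ for the norm of $L^2(\nu;Y)$.

\subsection{The hypothesis space and the classes of probability measures}
Let $\HH$ be a separable RKHS of $Y$-valued functions with measurable kernel $K$. Thus $f(x)=K_x^*f$ for operators $K_x:Y\to\HH$, and we assume $\Tr(K_x^*K_x)\leq1$. On $\HH$ we consider
$$L_K=\int_XK_xK_x^*\,d\nu(x),\qquad L_\xx=\frac1n\sum_{i=1}^nK_{x_i}K_{x_i}^*\quad\text{for }\xx=(x_1,\ldots,x_n).$$
Then $\|f\|_\rho^2=\langle L_Kf,f\rangle_\HH$ and $\Tr L_K\leq1$. Let $t_1\geq t_2\geq\cdots$ be the positive eigenvalues of $L_K$, with orthonormal eigenvectors $e_j$, and put $t_j=0$ beyond the rank. We denote by $k(\tau)$ and $k_\xx(\tau)$ the numbers of eigenvalues of $L_K$ and $L_\xx$ which exceed $\tau$.

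An \emph{index function} is a continuous nondecreasing function $\phi$ with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. We normalize it by $\phi(t)=1$ for $t\geq1$, and put
$$\psi(t)=t\phi(t)^2,\qquad\ell(t)=\log(e/t).$$
We call $\phi$ \emph{doubling} if $\sup_{t>0}\phi(2t)/\phi(t)<\infty$. This holds whenever a finite qualification $p$ covers $\phi$, that is, whenever $t^p/\phi(t)$ is nondecreasing. The condition $\phi(0)=0$ is used only in Theorem \ref{thm.char}, so the other results include the ball of $\HH$, where $\phi\equiv1$.

As in \cite{Rastogi}, $\PP_\phi$ is the class of measures $\rho$ for which $\int\|f(x)-y\|_Y^2d\rho$ has a minimizer $f_\HH$ over $\HH$ such that
\begin{enumerate}[(i)]
\item $f_\HH\in\Omega_{\phi,R}:=\{\phi(L_K)g:\|g\|_\HH\leq R\}$;
\item the noise $\ep=y-f_\HH(x)$ satisfies $E\big(e^{\|\ep\|_Y/M}-\|\ep\|_Y/M-1\,\big|\,x\big)\leq\Sigma^2/(2M^2)$.
\end{enumerate}
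These assumptions imply
\begin{equation}\label{moments}
\|f_\HH\|_\HH\leq R,\qquad E(K_x\ep)=0,\qquad E(\|\ep\|_Y^p\,|\,x)\leq\tfrac{p!}{2}\Sigma^2M^{p-2}\quad(p=2,3,\ldots).
\end{equation}
For a nonincreasing sequence $\mu=(\mu_j)$ with $\mu_j\geq0$ and $0<\sum_j\mu_j\leq1$, the class $\PP_{\phi,\mu}$ consists of those $\rho\in\PP_\phi$ for which $t_j\leq\mu_j$ for all $j$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $R,M,\Sigma$.

\subsection{The sampled dimension}
\begin{defi}
The sampled dimension of $L_K$ is
$$\DD_n(\la)=\sum_j\min\{1,t_j/\la\}^{n\la},\qquad\la\geq1/n.$$
The same sum with $\mu_j$ in place of $t_j$ is denoted by $\DD_n^\mu(\la)$.
\end{defi}
It is continuous and nonincreasing in $\la$. Since $n\la\geq1$ and $\sum_jt_j\leq1$, we have
\begin{equation}\label{compare}
k(\la)\leq\DD_n(\la)\leq2\mathcal N(\la),\qquad\DD_n(\la)\leq k(s)+\frac1s\left(\frac s\la\right)^{n\la}\quad(0<s\leq\la).
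\end{equation}
For the class $\PP_{\phi,\mu}$, let $\la_{m,n}$ be the unique solution in $[1/m,\infty)$ of
$$m\psi(\la)=1+\DD_n^\mu(\la),$$
and put $\la_*=\min\{\la_{m,n},\mu_1\}$.

\section{Convergence analysis}
We first count the large eigenvalues of $L_\xx$ and bound the part of the target which their eigenvectors miss. All the upper rates follow from these two estimates.

\subsection{Upper rates for spectral cut-off}
We use the following inequality of Tropp \cite[Lemmas 3.4 and 5.8]{Tropp}.
\begin{prop}\label{prop.tropp}
Let $X_1,\ldots,X_n$ be independent symmetric random matrices with $0\leq X_i\leq I$ and common mean $A$. For every fixed symmetric matrix $H$ and every $\theta\in\RR$,
$$E\Tr\exp\Big(H+\theta\sum_iX_i\Big)\leq\Tr\exp\big(H+n(e^\theta-1)A\big).$$
\end{prop}

Part (i) of the next proposition is the main tool of the paper. Part (ii) is a standard intrinsic dimension argument, as in Minsker \cite{Minsker}.
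\begin{prop}\label{prop.count}
Let $\xx$ consist of $n$ independent inputs from $\nu$. Then
\begin{enumerate}[(i)]
\item $E\,k_\xx(21\la)\leq\DD_n(\la)$ for $\la\geq1/n$;
\item $E\,k_\xx(\tau)\leq k(s)+s^{-1}\exp\{-n(\tau-s)^2/(2\tau)\}$ for $0<s<\tau$.
\end{enumerate}
\end{prop}
\begin{proof}
Almost surely $L_\xx$ vanishes on $\ker L_K$. Hence $k_\xx(\tau)$ is the increasing limit of the corresponding counts for the compressions of $L_\xx$ to $\mathrm{span}(e_1,\ldots,e_J)$. By monotone convergence we may assume that $\HH$ is spanned by finitely many $e_j$.

(i) Put $p=n\la$. Let $P_0$ be the projection onto the eigenvectors with $t_j\geq\la$. For integers $g\geq1$, let $P_g$ be the projection onto those with $\la e^{-g}\leq t_j<\la e^{1-g}$. Let $d_g$ be the rank of $P_g$. Equip $Y^n$ with the norm $\|u\|^2=\sum_i\|u_i\|_Y^2$ and define $T:Y^n\to\HH$ by $Tu=\sum_iK_{x_i}u_i$, so that $TT^*=nL_\xx$.

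Adding separate bounds for the operators $P_gT$ would lose the number of groups. We avoid this by weighting each input with its share in the group. For $g\geq1$, let $W_g$ be the block diagonal operator on $Y^n$ with blocks
$$W_{g,i}=K_{x_i}^*P_gK_{x_i}+e^{-g/2}I,$$
and let $T_g=P_gTW_g^{-1/2}$. Then $T_gT_g^*=\sum_iX_i$, where the operators $X_i=P_gK_{x_i}W_{g,i}^{-1}K_{x_i}^*P_g$ on the range of $P_g$ are i.i.d.\ and satisfy
$$0\leq X_i\leq I,\qquad EX_i\leq e^{g/2}P_gL_K\leq\la e^{1-g/2}I.$$
Proposition \ref{prop.tropp} with $\theta=g/2$ gives $E\Tr\exp(\frac g2T_gT_g^*)\leq d_g\exp(ep)$. Hence the number $N_g$ of eigenvalues of $T_gT_g^*$ above $8p$ satisfies
$$EN_g\leq d_g\exp\{(e-4g)p\}\leq d_ge^{-gp}.$$
Every eigenvalue in group $g$ has $(t_j/\la)^p\geq e^{-gp}$. Therefore
\begin{equation}\label{codim}
d_0+\sum_{g\geq1}EN_g\leq\DD_n(\la).
\end{equation}

We have $P_0Tu=0$ on a subspace of $Y^n$ of codimension at most $d_0$. For $g\geq1$ we have $\|P_gTu\|_\HH^2\leq8p\langle W_gu,u\rangle$ on a subspace of codimension at most $N_g$. Since $\sum_gK_x^*P_gK_x\leq I$, on the intersection of these subspaces
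$$\|Tu\|_\HH^2\leq8p\Big(1+\sum_{g\geq1}e^{-g/2}\Big)\|u\|^2\leq21p\|u\|^2.$$
By the min-max principle, $k_\xx(21\la)\leq d_0+\sum_gN_g$, and (\ref{codim}) proves (i).

(ii) Let $L'$ be the compression of $L_\xx$ to the span of the $e_j$ with $t_j\leq s$, and let $N'$ count its eigenvalues above $\tau$. Then $k_\xx(\tau)\leq k(s)+N'$. For $\theta=\log(\tau/s)$, Proposition \ref{prop.tropp} and convexity give
$$(e^{n\theta\tau}-1)EN'\leq E\Tr(e^{n\theta L'}-I)\leq\sum_{t_j\leq s}\big(e^{n(\tau-s)t_j/s}-1\big)\leq\frac{e^{n(\tau-s)}-1}{s}.$$
It remains to use $(e^u-1)/(e^v-1)\leq e^{u-v}$ for $0<u\leq v$, together with $\theta\tau-(\tau-s)\geq(\tau-s)^2/(2\tau)$.
\end{proof}

For the approximation error we apply the residual argument of Davis and Kahan \cite{Davis} to one eigenvector at a time. The operator $\phi(L_\xx)$ never appears, so no regularity of $\phi$ is needed.
\begin{prop}\label{prop.bias}
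Let $\xx$ consist of $n$ independent inputs, let $\tau>0$, and let $Q_\tau$ be the spectral projection of $L_\xx$ on $[0,\tau]$. For $f\in\Omega_{\phi,R}$,
\begin{align}
E\|Q_\tau e_j\|_\HH^2&\leq\frac{t_j}{n(t_j-\tau)^2}\qquad(t_j>\tau),\label{bias.e}\\
E\|Q_\tau f\|_\HH^2&\leq2R^2\phi(2\tau)^2+\frac{4R^2k(2\tau)}{n\tau},\label{bias.H}\\
E\|Q_\tau f\|_\rho^2&\leq2\tau E\|Q_\tau f\|_\HH^2+\frac{4R^2k(2\tau)}{n}.\label{bias.L}
\end{align}
\end{prop}
\begin{proof}
The vector $v_j=(L_K-L_\xx)e_j$ is a mean of centered i.i.d.\ vectors, so
\begin{equation}\label{residual}
E\|v_j\|_\HH^2\leq\frac1nE\|K_xK_x^*e_j\|_\HH^2\leq\frac{t_j}n.
\end{equation}
The identity $(t_j-L_\xx)Q_\tau e_j=Q_\tau v_j$ now gives (\ref{bias.e}). In particular $E\|Q_\tau e_j\|_\HH^2\leq4/(nt_j)$ for $t_j>2\tau$. The other two bounds follow by taking expectations in
\begin{align*}
\|Q_\tau f\|_\HH^2&\leq2R^2\phi(2\tau)^2+2R^2\sum_{t_j>2\tau}\|Q_\tau e_j\|_\HH^2,\\
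\|Q_\tau f\|_\rho^2&=\sum_jt_j\langle Q_\tau f,e_j\rangle_\HH^2\leq2\tau\|Q_\tau f\|_\HH^2+R^2\sum_{t_j>2\tau}t_j\|Q_\tau e_j\|_\HH^2.\qedhere
\end{align*}
\end{proof}

For $n=m$, the spectral cut-off estimator is
$$f_{\zz,\tau}=g_\tau(L_\xx)\frac1m\sum_{i=1}^mK_{x_i}y_i,$$
where $g_\tau(u)=1/u$ for $u>\tau$ and $g_\tau(u)=0$ otherwise.
\begin{thm}\label{thm.cutoff}
Let $\phi$ be any index function, and let $\rho\in\PP_\phi$ satisfy $E(y|x)=f_\HH(x)$. For $\la\geq1/m$ and $\tau=21\la$,
\begin{align*}
E\|f_{\zz,\tau}-f_\HH\|_\rho^2&\leq84R^2\la\phi(42\la)^2+(12R^2+4\Sigma^2)\frac{\DD_m(\la)}m,\\
E\|f_{\zz,\tau}-f_\HH\|_\HH^2&\leq2R^2\phi(42\la)^2+(R^2+\Sigma^2)\frac{\DD_m(\la)}{m\la}.
\end{align*}
\end{thm}
\begin{proof}
With $G=g_\tau(L_\xx)$ we have
$$f_{\zz,\tau}-f_\HH=-Q_\tau f_\HH+G\frac1m\sum_iK_{x_i}\ep_i.$$
Given $\xx$, the last term is centered and its covariance is at most $\Sigma^2GL_\xx G/m=\Sigma^2G/m$. Its expected squared norm is therefore at most $\Sigma^2E\Tr G/m$ in $\HH$, and at most $\Sigma^2E\sum_jw_j/m$ in $L^2$, where $w_j=t_j\langle Ge_j,e_j\rangle_\HH$.

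Clearly $\Tr G\leq k_\xx(\tau)/\tau$, and so $\sum_{t_j\leq\tau}w_j\leq k_\xx(\tau)$. For $t_j>\tau$,
$$w_j=\langle GL_\xx e_j,e_j\rangle_\HH+\langle Gv_j,e_j\rangle_\HH\leq1+\|v_j\|_\HH\sqrt{\frac{w_j}{\tau t_j}}.$$
Hence $w_j\leq2+\|v_j\|_\HH^2/(\tau t_j)$, and $Ew_j\leq3$ by (\ref{residual}). Proposition \ref{prop.count}(i) gives $E\Tr G\leq\DD_m(\la)/\tau$ and $E\sum_jw_j\leq4\DD_m(\la)$. Adding the bounds of Proposition \ref{prop.bias} completes the proof.
\end{proof}

\subsection{Upper rates for a data-driven regularization scheme}
The next scheme applies to the whole class $\PP_\phi$ and uses the unlabeled inputs. In $L^2$-norm it needs no information on $\phi$ or on the eigenvalues.

Let $N=\lfloor m/3\rfloor$. Reserve $N$ labeled examples, indexed $1,\ldots,N$, for fitting, and reserve $N$ other inputs $\xx''$. Let $\xx'$ consist of the remaining $n'=n-2N\geq n/3$ inputs. For $0\leq j\leq\min\{m,\mathrm{rank}\,L_{\xx'}\}$, let $V_j$ be the span of the first $j$ eigenvectors of $L_{\xx'}$. Put $B=6(\Sigma+M)$ and $A=3R^2+16B^2$, and let $(\hat\jmath,\hat f)$ minimize
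\begin{equation}\label{scheme}
\sum_{i=1}^N\|f(x_i)-y_i\|_Y^2+Aj\qquad\text{over }j\text{ and }f\in V_j\text{ with }\|f\|_\HH\leq R.
\end{equation}
For the RKHS-norm we use $\hat f_\la$, the projection of $\hat f$ onto the eigenvectors of $L_{\xx''}$ with eigenvalues above $\la$.

We need an oracle inequality of the type of Barron et al.\ \cite{Barron}.
\begin{prop}\label{prop.oracle}
Let $\rho\in\PP_\phi$ and $\tau>0$, and form $Q_\tau$ from $\xx'$. Then
$$E\|\hat f-f_\HH\|_\rho^2\leq C\left(E\|Q_\tau f_\HH\|_\rho^2+\frac{1+Ek_{\xx'}(\tau)}m\right).$$
\end{prop}
\begin{proof}
Condition on $\xx'$ and put $k=k_{\xx'}(\tau)$. The squared error is at most $4R^2$, so we may assume $k\leq m$. Write $\langle\cdot,\cdot\rangle_N$ for the averaged inner product over the fitting sample. We first prove two bounds which hold for all $j\geq1$ simultaneously.

Equip $V_j$ with the norm $|h|_j^2=\|h\|_\rho^2+(j/N)\|h\|_\HH^2$, and let $\xi_j$ be the supremum of $\langle h,\ep\rangle_N$ over its unit ball. For $h$ in this ball, (\ref{moments}) shows that $\langle h(x),\ep\rangle_Y$ is centered, with $p$-th absolute moment at most $\frac{p!}2\Sigma^2(M\sqrt{N/j})^{p-2}$. Bernstein's inequality \cite[Theorem 2.10]{Boucheron} gives
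$$Prob\left\{\sqrt N\langle h,\ep\rangle_N>\Sigma\sqrt{2u}+Mu/\sqrt j\right\}\leq e^{-u}.$$
Take $u=3j+v$ with $v\geq0$, and take a $\frac12$-net of the ball with at most $5^j$ points. It follows that $\sqrt N\xi_j\leq B(\sqrt j+v)$ with probability at least $1-e^{-j-v}$. A union bound over $j$ yields a random variable $U$ with $EU^2\leq2$ such that
\begin{equation}\label{noise}
N\xi_j^2\leq2B^2(j+U^2)\qquad\text{for all }j.
\end{equation}

Next let $Z_j$ be the largest eigenvalue of the compression of $NL_K-2\sum_{i\leq N}K_{x_i}K_{x_i}^*$ to $V_j$. Since $\frac12+e^{-1}-1<0$, Proposition \ref{prop.tropp} with $\theta=-1$ gives $Ee^{Z_j/2}\leq j$. Thus $U'=\max_j(Z_j-2j)_+$ satisfies $EU'\leq2\sum_jje^{-j}\leq2$, and
\begin{equation}\label{norms}
N\|h\|_\rho^2\leq2N\|h\|_N^2+(2j+U')\|h\|_\HH^2\qquad(h\in V_j).
\end{equation}

Now let $g=f_\HH-Q_\tau f_\HH\in V_k$, $h=\hat f-g$ and $J=\max\{k,\hat\jmath\}$. Then $\|g\|_\HH\leq R$, $h\in V_J$ and $\|h\|_\HH\leq2R$. We may assume $J\geq1$, since otherwise $h=0$. Comparing $(\hat\jmath,\hat f)$ with $(k,g)$ in (\ref{scheme}) gives
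$$N\|h\|_N^2\leq2N\langle h,Q_\tau f_\HH+\ep\rangle_N+A(k-\hat\jmath),$$
and therefore
$$N\|h\|_N^2\leq4N\|Q_\tau f_\HH\|_N^2+4N\xi_J|h|_J+2A(k-\hat\jmath).$$
Insert this in (\ref{norms}), and use $8\xi_J|h|_J\leq\frac12|h|_J^2+32\xi_J^2$ and (\ref{noise}). We obtain
$$\frac N2\|h\|_\rho^2\leq8N\|Q_\tau f_\HH\|_N^2+(10R^2+64B^2)J+4A(k-\hat\jmath)+64B^2U^2+4R^2U'.$$
The second and third terms on the right add up to at most $4A(J+k-\hat\jmath)\leq8Ak$. Taking expectations and using $\hat f-f_\HH=h-Q_\tau f_\HH$ proves the claim.
\end{proof}

\begin{thm}\label{thm.upper}
Let $\phi$ be any index function and $\rho\in\PP_\phi$. For every $\la\geq1/m$,
\begin{align*}
E\|\hat f-f_\HH\|_\rho^2&\leq C\left(\la\phi(126\la)^2+\frac{1+\DD_n(\la)}m\right),\\
E\|\hat f_\la-f_\HH\|_\HH^2&\leq C\left(\phi(126\la)^2+\frac{1+\DD_n(\la)}{m\la}\right).
\end{align*}
\end{thm}
\begin{proof}
Take $\tau=63\la$. Since $3n'\geq n$, Proposition \ref{prop.count}(i) gives $Ek_{\xx'}(\tau)\leq\DD_{n'}(3\la)\leq\DD_n(\la)$. The first bound follows from Propositions \ref{prop.oracle} and \ref{prop.bias}.

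For the second, form $Q_\la$ from $\xx''$. Then $\hat f_\la-f_\HH=(I-Q_\la)(\hat f-f_\HH)-Q_\la f_\HH$, so that
$$\|\hat f_\la-f_\HH\|_\HH^2\leq\la^{-1}\|L_{\xx''}^{1/2}(\hat f-f_\HH)\|_\HH^2+\|Q_\la f_\HH\|_\HH^2.$$
As $\xx''$ is independent of $\hat f$, the first term has expectation $\la^{-1}E\|\hat f-f_\HH\|_\rho^2$. The second is bounded by (\ref{bias.H}).
\end{proof}

\begin{rem}(Related work)
Suppose $t_j\leq\beta j^{-b}$ with $b>1$, and let $\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t)$. For large $m$, the choice $126\la=\Psi^{-1}(m^{-1/2})$ gives the rates of \cite{Rastogi,Gupta} for every index function. Those papers prove exponential tail bounds, whereas ours hold in expectation. Theorem \ref{thm.upper} replaces $\mathcal N(\la)$ by $\DD_n(\la)$, needs no qualification, and requires only $m\la\geq1$. Spectral cut-off under H\"older source conditions was analyzed earlier by Dicker et al.\ \cite{Dicker}.
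\end{rem}

\subsection{Lower rates for general learning algorithms}
From now on $Y$ is finite-dimensional, and constants may depend on its dimension. Fix $\sigma>0$ so small that the noise $N(0,\sigma^2I)$ satisfies assumption (ii). Algorithms may be randomized and may know $\phi$. In the $L^2$-bounds they may also return functions outside $\HH$. For a marginal $\nu$, put
$$\mathcal R_m(f_\zz,\nu)=\sup_{\rho\in\PP_\phi,\ \rho_X=\nu}E\|f_\zz-f_\HH\|_\rho^2,\qquad\MM_m(\nu)=\inf_{f_\zz}\mathcal R_m(f_\zz,\nu).$$
Thus $\MM_m(\nu)$ is the minimax risk of a learner who knows $\nu$. Its order is classical, and we include the short proof.
\begin{prop}\label{prop.known}
For every kernel and every $\nu$,
$$c\max_{k\geq1}\min\left\{\frac km,\psi(t_k)\right\}\leq\MM_m(\nu)\leq C\min_{k\geq0}\left\{\frac km+\psi(t_{k+1})\right\}.$$
\end{prop}
\begin{proof}
The functions $u_j=e_j/\sqrt{t_j}$ are orthonormal in $L^2$. The statistic $\frac1m\sum_i\langle y_i,u_j(x_i)\rangle_Y$ is unbiased for the $j$-th coefficient of $f_\HH$ and has variance at most $(R+\Sigma)^2/m$. Estimating the first $k$ coefficients gives the upper bound.

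For the lower bound, take Gaussian noise and the targets $\delta\sum_{j\leq k}\pm u_j$, where $\delta^2=\min\{\sigma^2/(4m),R^2\psi(t_k)/k\}$. They belong to $\Omega_{\phi,R}$. Changing one sign changes the law of the data by at most $\frac12$ in Kullback-Leibler information, hence by at most $\frac12$ in total variation. By Assouad's lemma \cite{Tsybakov}, the risk is at least $k\delta^2/4$.
\end{proof}

The additional cost of an unknown marginal already appears for the scalar kernel $K_0$ on $X=\{0,1,2,\ldots\}$, defined by $K_0(i,j)=1$ if $i=j\geq1$ and $K_0(i,j)=0$ otherwise. This is the linear kernel of a Hilbert space, restricted to the origin and an orthonormal sequence. The eigenvalues of $L_{K_0}$ are the masses $\nu(\{i\})$, $i\geq1$.

\begin{lemma}\label{lem.hidden}
Let $0<s<t\leq1$, and let $I$ be a set of $D$ positive integers. Let $\nu_0$ be a probability measure with mass $s$ at each point of $I$ and mass at least $t-s$ at $0$. For $i\in I$, obtain $\nu_i$ by moving mass $t-s$ from $0$ to $i$. Let $\rho_i\in\PP_\phi$ have marginal $\nu_i$, noise $N(0,\sigma^2)$ and target $f_i=\gamma\mathbf 1_{\{i\}}$, where $\gamma=\min\{R,\sigma\}\phi(t)$.

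Let $\Delta=t\log(t/s)$. If $\nu_0(\{0\})\geq s$, one may instead take $\Delta=2(t-s)^2/s$. Suppose that
\begin{equation}\label{hidden}
n\Delta+m\psi(t)+1\leq\frac12\log\frac{sD}{4t}.
\end{equation}
Then every algorithm has $E_{\rho_i}\|f_\zz-f_i\|_{\rho_i}^2\geq c\psi(t)$ for at least half of the indices $i\in I$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ denote the Kullback-Leibler information. In $\mathcal K(\nu_i,\nu_0)$, the point $i$ contributes $t\log(t/s)$ and the point $0$ contributes a nonpositive term. Also $\mathcal K(\nu_i,\nu_0)$ is at most the $\chi^2$-divergence, which equals $(t-s)^2(1/s+1/\nu_0(\{0\}))$. So $\mathcal K(\nu_i,\nu_0)\leq\Delta$ in both cases.

Let $\mathbb P_i$ be the law of the data under $\rho_i$, and let $\mathbb P_0$ be their law for the marginal $\nu_0$ and the target $0$. Then $\mathcal K(\mathbb P_i,\mathbb P_0)\leq n\Delta+m\psi(t)/2$.

Consider the events $F_i=\{\|f_\zz-f_i\|_{\rho_i}^2<t\gamma^2/4\}$. On $F_i$ we have $f_\zz(i)>\gamma/2$, and fewer than $t/s$ other points $j\in I$ have $f_\zz(j)>\gamma/2$. Hence at most $2t/s$ of these events can occur together. It follows that $\mathbb P_0(F_i)\leq4t/(sD)$ for at least half of the indices. For these indices, (\ref{hidden}) and the inequality
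$$\mathbb P_i(F_i)\log\frac1{\mathbb P_0(F_i)}\leq\mathcal K(\mathbb P_i,\mathbb P_0)+\log2,$$
which underlies Fano's lemma, give $\mathbb P_i(F_i)\leq\frac12$. The risk is then at least $t\gamma^2/8$.
\end{proof}

\begin{thm}\label{thm.lower}
For the kernel $K_0$, every index function $\phi$, every $\mu$, all $n\geq m$ and every algorithm,
$$\sup_{\rho\in\PP_{\phi,\mu}}E\|f_\zz-f_\HH\|_\rho^2\geq c\la_*\phi(\la_*/14)^2,\qquad\sup_{\rho\in\PP_{\phi,\mu}}E\|f_\zz-f_\HH\|_\HH^2\geq c\phi(\la_*/14)^2.$$
\end{thm}
\begin{proof}
Put $\la=\la_*$, $t=\la/14$ and $k=\#\{j:\mu_j\geq t\}\geq1$. We prove the lower bound $c\psi(t)$ in $L^2$ using only marginals whose eigenvalues are at most $t$. For these $\|h\|_\rho^2\leq t\|h\|_\HH^2$, so the second bound follows as well.

{\bf Case 1.} Suppose $m\psi(t)\leq k$. Put mass $t$ at each of the points $1,\ldots,k$ and the rest at $0$. This is possible because $kt\leq\sum_j\mu_j\leq1$. Proposition \ref{prop.known} gives the bound.

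{\bf Case 2.} Suppose $m\psi(t)>k$. Then $nt\geq mt>1$ and $1/m<\la\leq\la_{m,n}$, so that
$$1+\DD_n^\mu(\la)\geq m\psi(\la)\geq14m\psi(t)>14k.$$
Hence $\sum_{j>k}(\mu_j/\la)^{n\la}\geq1>\sum_{j\geq2}j^{-2}$. There is therefore an index $D>k$ with $(\mu_D/\la)^{n\la}\geq D^{-2}$. Put $s=\mu_D\in(0,t)$ and $w=\log(\la/s)>1$. Then
$$\log D\geq\frac{n\la w}2=7ntw\geq2\left(nt\log\frac ts+m\psi(t)+1\right)+\log\frac{4t}s,$$
which is (\ref{hidden}). Let $\nu_0$ have mass $s$ at each of $1,\ldots,D$ and the rest at $0$. Since $t+(D-1)s\leq\sum_j\mu_j\leq1$, Lemma \ref{lem.hidden} applies. The eigenvalues $t,s,\ldots,s$ of each $\nu_i$ are bounded by $\mu_1,\ldots,\mu_D$, so $\rho_i\in\PP_{\phi,\mu}$.
\end{proof}

If $\la_{m,n}\leq\mu_1$, we apply Theorem \ref{thm.upper} with $\la=\la_{m,n}$. Otherwise the zero estimator has squared errors at most $R^2\psi(\mu_1)$ and $R^2\phi(\mu_1)^2$. Together with Theorem \ref{thm.lower}, this answers the first question.
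\begin{corollary}\label{cor.main}
Let $\phi$ be doubling. For every $\mu$ and all $n\geq m\geq3$,
$$\inf_{f_\zz}\sup_{\rho\in\PP_{\phi,\mu}}E\|f_\zz-f_\HH\|_\rho^2\asymp\la_*\phi(\la_*)^2,\qquad\inf_{f_\zz}\sup_{\rho\in\PP_{\phi,\mu}}E\|f_\zz-f_\HH\|_\HH^2\asymp\phi(\la_*)^2.$$
The upper bounds hold for every kernel and every separable Hilbert space $Y$. The lower bounds hold for $K_0$. The constants depend only on $R,M,\Sigma$ and the doubling constant.
\end{corollary}

\begin{rem}
The effective dimension can give the wrong rate. Let $\phi(t)=t^r$ and $n=m$. For $\mu_j\asymp1/(j\log^2(j+1))$, the bounds (\ref{compare}) give $\la_*\asymp(m\log^2m)^{-1/(2r+2)}$, while balancing with $\mathcal N$ gives $(m\log m)^{-1/(2r+2)}$. The gap can also be polynomial. If $\mu_1=\frac12$ is followed by $m$ eigenvalues equal to $1/(2m)$, the optimal $L^2$-risk is of order $1/m$, while $\mathcal N$ gives $m^{-(2r+1)/(2r+2)}$. The next section shows that the counting function $k(\la)$ can be too optimistic.
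\end{rem}

\subsection{Optimal rates for individual marginals}
We now compare an algorithm with $\MM_m(\nu)$ separately for each $\nu$. We add $1/m$ to this benchmark. By Proposition \ref{prop.known}, this changes it by at most a constant factor as soon as $m\psi(t_1)\geq1$.

Let $k\geq0$ be the number of indices $j$ with $m\psi(t_j)\geq j$, and define $s_\nu\geq1/m$ by $\psi(s_\nu)=(k+1)/m$. Then $t_{k+1}<s_\nu$. With Proposition \ref{prop.known} we get
\begin{equation}\label{benchmark}
\frac{1+k(s_\nu)}m\leq\psi(s_\nu)\leq C\left(\MM_m(\nu)+\frac1m\right).
\end{equation}

\begin{thm}\label{thm.char}
Let $n=m$. For an index function $\phi$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item Condition (\ref{star}) holds for some $a\geq1$.
\item For every kernel, every $\nu$ and every $m\geq3$, the estimator (\ref{scheme}) satisfies
$$\mathcal R_m(\hat f,\nu)\leq C_\phi\left(\MM_m(\nu)+\frac1m\right),$$
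where $C_\phi$ depends only on $\phi,R,M,\Sigma$ and $\dim Y$.
\item For the kernel $K_0$ there is an algorithm such that, for every fixed $\nu$,
$$\limsup_{m\to\infty}\frac{\mathcal R_m(f_\zz,\nu)}{\MM_m(\nu)+1/m}<\infty.$$
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (ii) implies (iii).

\emph{(i) implies (ii).} Here constants may also depend on $a$. Put $s=s_\nu$. By (\ref{benchmark}) it suffices to bound the risk by $C\psi(s)$. This is trivial for $s\geq1$, because the risk is at most $4R^2$. So let $s<1$. Condition (\ref{star}) for the pair $(0,s)$ gives
$$\frac1{ms}\leq\phi(s)^2\leq\frac{a^2}{\ell(s)}.$$
Hence $\delta:=12a\sqrt{s\ell(s)/m}$ is at most $12a^2s$. Let $\tau=s+\delta\leq13a^2s$. As $n'\geq m/3$, we have $n'\delta^2/(2\tau)\geq\ell(s)$. Proposition \ref{prop.count}(ii) gives
\begin{equation}\label{rank}
Ek_{\xx'}(\tau)\leq k(s)+1\leq m\psi(s).
\end{equation}

We claim that
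\begin{equation}\label{majorant}
\phi(t)\leq C\phi(s)+2a(1-\tau/t)_+\qquad(0<t\leq1).
\end{equation}
For $t\leq s$ this follows from monotonicity. For $s<t\leq s+2\delta$ we have $\ell(s)\leq C\ell(t)$, so (\ref{star}) gives $\phi(t)\leq a\phi(s)+C/\sqrt{ms}\leq C\phi(s)$. For $t>s+2\delta$, use (\ref{star}) with $\ell(t)\geq1$ and $t-s\leq2(t-\tau)$.

By (\ref{majorant}) we can write
$$f_\HH=h+\sum_{t_j>\tau}b_j(1-\tau/t_j)e_j,\qquad\|h\|_\HH\leq C\phi(s),\qquad\sum_jb_j^2\leq4a^2R^2.$$
The Cauchy-Schwarz inequality and (\ref{bias.e}) give
$$E\|Q_\tau f_\HH\|_\HH^2\leq C\phi(s)^2+C\sum_{t_j>\tau}\frac1{mt_j}\leq C\phi(s)^2+\frac{Ck(s)}{ms}\leq C\phi(s)^2.$$
By (\ref{bias.L}), $E\|Q_\tau f_\HH\|_\rho^2\leq C\psi(s)$. Together with (\ref{rank}) and Proposition \ref{prop.oracle}, this proves (ii).

\emph{(iii) implies (i).} Suppose that (i) fails. For any $t_0>0$, inequality (\ref{star}) holds on $t\geq t_0$ with some constant, because either $\phi(s)\geq\phi(t_0/2)$ or $t-s\geq t/2$. So for every $a\geq2$ it is violated by pairs $(s',t)$ with $t$ arbitrarily small. For such a pair, put $s=\max\{s',t/a\}\in(0,t)$. Then
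\begin{equation}\label{violation}
\psi(t)\geq a\psi(s),\qquad\psi(t)\ell(t)\geq\frac{a^2(t-s')^2}t\geq\frac{a(t-s)^2}s.
\end{equation}

We choose $a_l,s_l,\tau_l,D_l$ recursively for $l\geq1$, starting from $s_0=1$. Let
$$J_l=D_1+\cdots+D_{l-1},\qquad a_l=100\,l\,(J_l+2).$$
Take $(s,t)=(s_l,\tau_l)$ satisfying (\ref{violation}) with $a=a_l$, and put $D_l=\lfloor2^{-l-2}/s_l\rfloor$. By taking $\tau_l$ small enough we ensure that
$$\tau_l<\min\{s_{l-1},2^{-l-2}\},\qquad\ell(\tau_l)\geq25a_l,\qquad\log\frac{s_lD_l}{4\tau_l}\geq\frac{\ell(\tau_l)}2.$$
Let $m_l=\lceil a_l/(100\psi(\tau_l))\rceil$. Then $m_l\to\infty$ and $m_l\psi(\tau_l)\leq a_l/50$. By (\ref{violation}),
\begin{equation}\label{check}
\frac{2m_l(\tau_l-s_l)^2}{s_l}+m_l\psi(\tau_l)+1\leq\frac{\ell(\tau_l)}{25}+a_l\leq\frac12\log\frac{s_lD_l}{4\tau_l}.
\end{equation}

Take disjoint sets $I_l$ of $D_l$ positive integers, and draw $i_l\in I_l$ uniformly and independently. Let $\nu$ have mass $\tau_l$ at $i_l$ and mass $s_l$ at the other points of $I_l$. The remaining mass, which is at least $\frac12$, is placed at $0$.

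Fix any algorithm, and condition on all the indices except $i_l$. By (\ref{check}), Lemma \ref{lem.hidden} applies to $I_l$ with $n=m=m_l$. Thus $\mathcal R_{m_l}(f_\zz,\nu)\geq c\psi(\tau_l)$ on an event of probability at least $\frac12$. By Fatou's lemma, some realization of $\nu$ satisfies this inequality for infinitely many $l$. On the other hand, Proposition \ref{prop.known} with $k=J_l+1$ gives
$$\MM_{m_l}(\nu)+\frac1{m_l}\leq C\left(\frac{J_l+2}{m_l}+\psi(s_l)\right)\leq\frac{C\psi(\tau_l)}l.$$
Hence (iii) fails.
\end{proof}

\begin{rem}
Every Lipschitz index function satisfies (\ref{star}). This includes $e^{1-1/t}$, which no finite qualification covers. A doubling index function, however irregular, satisfies (\ref{star}) if and only if $\phi(t)^2\log(e/t)$ is bounded on $(0,1]$. In particular $\log^{-q}(e/t)$, which is operator monotone for $0<q\leq1$, satisfies it exactly when $q\geq\frac12$. All the marginals in the last proof have the same eigenvalues, so the obstruction remains when the eigenvalues are known.
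\end{rem}

Finally we measure the loss below the threshold. Define
$$\Pi_{m,n}=\inf_{f_\zz}\sup_\nu\frac{\mathcal R_m(f_\zz,\nu)}{\MM_m(\nu)+1/m},$$
where the algorithm may use all $n$ inputs.
\begin{thm}\label{thm.price}
Let $\phi(t)=\log^{-q}(e/t)$ on $(0,1]$, with $0\leq q<\frac12$, and put $\Lambda=\frac mn(\log m)^{1-2q}$. Then
$$\Pi_{m,n}\asymp1+\frac\Lambda{\log(e+\Lambda)}.$$
The upper bound holds for every kernel and is attained by (\ref{scheme}). The lower bound holds for $K_0$.
\end{thm}
\begin{proof}
For the upper bound we may again assume $s=s_\nu<1$. Let $b$ be the smallest number with
$$b\geq e,\qquad b\log b\geq\frac mn\,\ell(s)^{1-2q}.$$
Then $b\leq e\ell(s)$. Since $\ell(s)\leq2\log m$, also $b\leq C(1+\Lambda/\log(e+\Lambda))$. Put $\la=bs$. From $m\psi(s)\geq1$ we get $ms\geq\ell(s)^{2q}$, and so $n\la\log(\la/s)\geq\ell(s)$. By (\ref{compare}), $\DD_n(\la)\leq k(s)+1$. Moreover $\la\leq C\sqrt s$ implies $\phi(126\la)\leq C\phi(s)$. Theorem \ref{thm.upper} and (\ref{benchmark}) now bound the risk by $Cb\psi(s)\leq Cb(\MM_m(\nu)+1/m)$.

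For the lower bound, the point mass at $1$ shows that $\Pi_{m,n}\geq c$. We may therefore assume that $\Lambda$, and hence $m$, exceeds a large constant. Put
$$b=\frac\Lambda{8\log\Lambda},\qquad s=\frac{(\log m)^{2q}}m,\qquad t=bs,\qquad D=\left\lfloor\frac1{2s}\right\rfloor.$$
Then $1/m\leq s<t\leq(\log m)/m$, so that $m\psi(s)\asymp1$ and $m\psi(t)\asymp b\leq\log m/\log\log m$. Furthermore,
$$nt\log\frac ts\leq\frac{\log m}8,\qquad\log\frac{sD}{4t}\geq\frac{\log m}2.$$
Thus (\ref{hidden}) holds. Apply Lemma \ref{lem.hidden} with $I=\{1,\ldots,D\}$ and all remaining mass at $0$. Every algorithm has risk at least $cb/m$ at some $\nu_i$. Proposition \ref{prop.known} with $k=1$ gives $\MM_m(\nu_i)\leq C/m$, which completes the proof.
\end{proof}

For the ball of $\HH$, which is the case $q=0$, not knowing the marginal therefore costs a factor of order $\log m/\log\log m$ in the worst case. Order $m\log m$ unlabeled inputs are necessary and sufficient to make this factor bounded.

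\begin{rem}
The lower bound of Theorem \ref{thm.price} also holds for every scalar kernel on $\RR^d$ with $K(x,x)=1$ and $K(x,x')\to0$ as $|x-x'|\to\infty$, such as the Gaussian and Mat\'ern kernels. Given $m$ and $n$, replace $0,1,\ldots,D$ by points $x_0,\ldots,x_D$ which are far apart, and take $f_i=\min\{R,\sigma\}\phi(L_K)K_{x_i}$. As the Gram matrix tends to the identity, the values of $f_i$ tend to those in Lemma \ref{lem.hidden}, and the eigenvalues of $L_K$ tend to the masses of $\nu_i$. The proof of the lemma has a spare factor $2$ in the term $m\psi(t)$, so it applies with a smaller $c$. The one additional eigenvalue, from $x_0$, adds at most $C/m$ to the bound for $\MM_m(\nu_i)$.
\end{rem}

\end{document}
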